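# Newton trust-region iterations reproduce every bounded orbit of a polynomial map, and their convergence is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract:** Global convergence theorems for trust-region penalty methods describe limit points, and leave open whether the iterates converge. We study this question for a nonmonotone trust-region active-set penalty algorithm, run in exact arithmetic with exact Hessians and an acceptance threshold of at most 0.99. First, to every polynomial map $T$ we attach an explicit polynomial problem with one linear equality constraint and no bounds. Every bounded orbit of $T$, rescaled if necessary to fit the initial trust region, is reproduced exactly by one block of the iterates, while the other blocks tend to zero. All model Hessians are positive definite, all steps are accepted full Newton steps, and all limit points are global minimizers. Second, when $T$ has a compact trapping region, the iterates follow $T$ up to geometrically decreasing errors from an open set of starting points. Third, for one fixed problem with rational coefficients, it is undecidable whether the iterates from a rational starting point converge, even among bounded runs with all these properties. Finally, we give examples whose limit points fill a cube or a torus. The results also hold for the monotone Newton trust-region method and for Newton's method with the usual Armijo line search.

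**Keywords:** nonmonotone trust region; penalty method; Newton's method; convergence of iterates; Łojasiewicz inequality; undecidability

**Mathematics Subject Classification:** 49M15, 65K05, 90C30, 37N40, 03D35

---

## 1. Introduction

We are concerned with the iterates that a trust-region method generates on the problem

$$
\begin{aligned}
\textit{minimize}\quad & f(x),\\
\textit{subject to}\quad & P_i(x)=0,\quad i\in\tilde E,\\
& P_i(x)\le 0,\quad i\in\tilde I,\\
& \hat u\le x\le\hat v,
\end{aligned}
\tag{1.1}
$$

where $f$ and the $P_i$ are polynomials and the bounds may be infinite.

The authors of [1] proposed the NTRAI algorithm for problem (1.1). It combines the active-set matrix of [2], a quadratic penalty function, an interior scaling for the bounds, the averaged nonmonotone test of [3, 4] and the penalty update of [5]. Its purpose is to make Newton's method converge to a stationary point from remote starting points. As is usual for trust-region methods, the results stated in [1] concern subsequences. They do not say whether the iterates approach one point.

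For polynomial data there is good reason to expect that they do. The authors of [6] used the Łojasiewicz inequality to prove convergence of bounded descent sequences of an analytic function. Their main hypothesis is

$$
f(x_k)-f(x_{k+1})\ge c\,\|\nabla f(x_k)\|\,\|x_{k+1}-x_k\|,\qquad c>0.
\tag{1.2}
$$

For Newton steps, (1.2) follows from sufficient decrease and a bound on the condition numbers of the Hessians. Related theorems cover nonsmooth problems [7], trust-region methods [8] and averaged nonmonotone tests [9]. They also cover quadratic penalty methods with a fixed [10] or increasing [11] parameter. In each case, a hypothesis or a regularization term ties the length of the step to the decrease it produces. The usual ratio test imposes no such relation.

Several negative results are known. Examples in which line search methods approach a finite cycle were constructed in [12–14]. They include Newton, Gauss–Newton and BFGS iterations, and the objective in [13] is a polynomial. The authors of [15] observed that negative curvature can drive exact trust-region steps away from a nonisolated minimizer. Newton's method for equations, without globalization, can be chaotic [16, 17], and its set of good starting points is undecidable in the real-number model of computation [18]. These results do not describe what can happen when the Hessians are positive definite, every Newton step is accepted, and the objective decreases quickly to its global minimum.

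We show that these favorable conditions allow arbitrary polynomial dynamics. We assume exact Hessians, exact arithmetic and an acceptance threshold $\theta_1\le0.99$.

- For every polynomial map $T:\mathbb R^\nu\to\mathbb R^\nu$ we write down a sum of squares $f_T$ in $4\nu+2$ variables. Every bounded orbit of $T$ is one block of a Newton sequence for $f_T$. The algorithm follows this sequence if its initial radius exceeds the diameter of the orbit, which can be arranged by rescaling (Theorem 3.1).
- If $T$ maps a compact set into its interior and one coefficient of $f_T$ is small, the same behavior occurs from an open set of starting points, up to errors $O(2^{-k})$ (Theorem 3.2).
- For one fixed polynomial problem, no Turing machine decides from a rational starting point whether the iterates converge (Theorem 3.3).

To our knowledge these results are new, also for unconstrained problems. They show that hypotheses such as (1.2) cannot be dropped for Newton's method. They do not contradict the subsequence statements of [1], since all limit points in our problems are optimal.

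Three ideas come from earlier work. Building a counterexample around a self-similar orbit is the method of [12–14]. Asking whether one class of systems contains all others follows [19]. The simulation of a machine by two registers that are updated in turn, with rounding to remove errors, is due to [21, 22]. We adapt it to bounded orbits of a polynomial map.

Section 2 describes the algorithm and the problem attached to $T$. Section 3 contains the assumptions, the lemmas and the main theorems. Section 4 gives examples, and Section 5 concludes.

We write $P_k=P(x_k)$, $Z_k=Z(x_k)$ and so on. The derivative of a map $R$ is $DR$, and $T^k$ is the $k$-th iterate of $T$. Norms are Euclidean unless stated otherwise.

## 2. The nonmonotone trust-region penalty algorithm and the test problem

We first recall the algorithm of [1]. Our problems have no finite bounds, so its scaling matrix is the identity and its damping parameter is one. We omit both.

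### 2.1. The active-set penalty model

Let $Z(x)$ be the diagonal matrix whose $i$-th entry is $1$ if $i\in\tilde E$ or $P_i(x)\ge0$, and $0$ otherwise. The merit function is

$$
\phi(x;\rho)=f(x)+\frac\rho2\|Z(x)P(x)\|^2 .
$$

Put $\phi_k=\phi(x_k;\rho_k)$, $g_k=\nabla\phi(x_k;\rho_k)$ and

$$
B_k=\nabla^2f(x_k)+\rho_k\nabla P_kZ_k\nabla P_k^T.
\tag{2.1}
$$

The predicted and actual reductions of a step $d_k$ are

$$
Pred_k=-g_k^Td_k-\tfrac12d_k^TB_kd_k,\qquad Ared_k=\phi_k-\phi(x_k+d_k;\rho_k).
$$

### 2.2. The nonmonotone trust-region algorithm

- **The step**

The step is computed by a dogleg method in the ball $\|d\|\le\Delta_k$. We use only one of its properties:

$$
B_k\succ0\ \text{ and }\ \|B_k^{-1}g_k\|<\Delta_k\quad\Longrightarrow\quad d_k=-B_k^{-1}g_k .
\tag{2.2}
$$

Indeed, in this case the Cauchy step has length $\|g_k\|^3/g_k^TB_kg_k\le\|B_k^{-1}g_k\|<\Delta_k$, so the dogleg method returns the Newton step. An exact subproblem solver also satisfies (2.2).

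- **The reference value**

Given weights $\eta_k\in[0,1]$, set $Q_0=1$, $C_0=\phi_0$ and

$$
Q_{k+1}=\eta_kQ_k+1,\qquad
C_{k+1}=\max\Big\{\phi_{k+1},\ \frac{\eta_kQ_kC_k+\phi_{k+1}}{Q_{k+1}}\Big\}.
\tag{2.3}
$$

The choice $\eta_k=0$ gives the monotone method. The maximum in (2.3) is not present in [1]. We add it because the average can fall below the current merit value after $\rho_k$ increases, and all short steps are then rejected. It is never active in our runs with bounded penalty parameter (Lemma 3.9). These include the runs used to prove undecidability.

**Algorithm 2.1.** *Nonmonotone trust-region penalty algorithm.*

**Step 0.** Choose $x_0$, $0<\theta_1<\theta_2\le1$, $0<\alpha_1<1<\alpha_2$ and $0<\Delta_{\min}\le\Delta_0\le\Delta_{\max}$. Set $\rho_0=1$ and $k=0$.

**Step 1.** Compute $d_k$ and $\hat r_k=(C_k-\phi(x_k+d_k;\rho_k))/Pred_k$.

**Step 2.** If $Pred_k\le0$ or $\hat r_k<\theta_1$, set $\Delta_k=\alpha_1\|d_k\|$ and return to Step 1.

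**Step 3.** Set $x_{k+1}=x_k+d_k$. If $\hat r_k<\theta_2$, set $\Delta_{k+1}=\max\{\Delta_{\min},\Delta_k\}$. Otherwise set $\Delta_{k+1}=\min\{\max\{\Delta_{\min},\alpha_2\Delta_k\},\Delta_{\max}\}$.

**Step 4.** Set $\rho_{k+1}=\rho_k$ if

$$
Pred_k\ge\|\nabla P_kZ_kP_k\|\min\{\|\nabla P_kZ_kP_k\|,\Delta_k\},
\tag{2.4}
$$

and $\rho_{k+1}=2\rho_k$ otherwise.

**Step 5.** Compute $Q_{k+1}$ and $C_{k+1}$ from (2.3), increase $k$ by one and return to Step 1.

### 2.3. The problem attached to a polynomial map

Let $T:\mathbb R^\nu\to\mathbb R^\nu$ be a polynomial map and let $\mu>0$. The variables are

$$
x=(v,z,y),\qquad v,z\in\mathbb R,\qquad y=(y_0,y_1,y_2,y_3)\in(\mathbb R^\nu)^4 .
$$

With the abbreviations $t=4z-3v^2$ and $u=z-v^2$, define

$$
\begin{aligned}
R_0&=16y_3+24t\,y_2-15t^2y_1+2t^3y_0,\\
R_1&=t^2\big(y_1-t\,y_0+3u\,T(y_0)\big),\\
R_2&=t\,(4y_2-5t\,y_1+t^2y_0),\\
R_3&=4y_3-5t\,y_2+t^2y_1 .
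\end{aligned}
$$

Let $f_T=F+G$, where

$$
F=v^4t^2+16u^2(v^2+3u)^2,\qquad
G=\tfrac12\big(\|R_0\|^2+\mu\|R_1\|^2+\|R_2\|^2+\|R_3\|^2\big).
\tag{2.5}
$$

Thus $f_T$ is a sum of squares of degree at most $12+2\max\{\deg T,1\}$. For $\lambda\ge0$ we consider the following instance of (1.1), with unknown $(x,w)\in\mathbb R^{4\nu+2}\times\mathbb R$:

$$
\begin{aligned}
\textit{minimize}\quad & f_T(x)-\lambda w,\\
\textit{subject to}\quad & w=0 .
\end{aligned}
\tag{2.6}
$$

The constraint is linear and regular, and its multiplier is $\lambda$. The $x$-iterates will have the form

$$
X(v,a)=(v,\ v^2,\ a,\ v^2a,\ v^4a,\ v^6a),\qquad a\in\mathbb R^\nu .
$$

Since $f_T(X(0,a))=0$, every point $(X(0,a),0)$ is a global minimizer of (2.6).

The pair $(v,z)$ acts as a clock. It carries almost all of the objective value, so it decides the ratio test. The function $t$ changes between iterates but has zero derivative along each step, so the model treats it as frozen. The function $u$ vanishes at every iterate but has a nonzero derivative along each step. This brings the value $T(y_0)$ into the Newton equation without any derivative of $T$.

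## 3. Analysis of the global behavior

We first study Newton's method for $f_T$. We then show that Algorithm 2.1 follows it, whether $\rho_k$ is unbounded or bounded, and deduce the main theorems.

### 3.1. Necessary assumptions

**[$As_1$]** $T$ is a polynomial map, $K\subset\mathbb R^\nu$ is nonempty and compact, and $\mu>0$.

**[$As_2$]** Algorithm 2.1 uses the exact Hessian in (2.1), runs in exact arithmetic with no stopping tolerance, and has $\theta_1\le0.99$.

**[$As_3$]** $\Delta_0>\operatorname{diam}K$. We put $\delta=(\Delta_0-\operatorname{diam}K)/4$.

The experiments in [1] use $\theta_1=0.25$. Assumption $As_3$ only fixes a scale. For a large integer $\Lambda$, it holds after replacing $T$ by $a\mapsto T(\Lambda a)/\Lambda$ and $K$ by $K/\Lambda$, which divides every orbit by $\Lambda$.

### 3.2. Required lemmas

For $v>0$ let $S_v=\operatorname{diag}(v,v^2,I,v^2I,v^4I,v^6I)$. Under $x\mapsto S_vx$, the functions $t$ and $u$ are multiplied by $v^2$, and each $R_i$ is multiplied by $v^6$. Hence

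$$
f_T(S_vx)=v^8\big(F(x)+v^4G(x)\big),\qquad X(v,a)=S_vX(1,a).
\tag{3.1}
$$

Newton's method is invariant under linear changes of variables. It therefore suffices to study $F+\varepsilon G$, with $\varepsilon=v^4$, at points whose first coordinate is $1$.

**Lemma 3.1.** *The Hessian of $F(v,z)$ at $(1,1)$ is positive definite. The Newton step for $F$ at $(1,1+\xi)$ is*

$$
\big(-\tfrac12+\xi,\ -\tfrac34\big)+O(\xi^2).
$$

*At $\xi=0$ the step reduces $F$ from $1$ to $1/256$, and its predicted reduction is $1$. The derivatives of $t$ and $u$ along this step are $0$ and $1/4$.*

*Proof.* We have $F=v^8g(z/v^2-1)$, where

$$
g(\xi)=1+8\xi+32\xi^2+96\xi^3+144\xi^4 .
$$

Differentiation gives, at $(1,1+\xi)$ and up to terms $O(\xi^2)$,

$$
\nabla F=\begin{pmatrix}-8-80\xi\\ 8+64\xi\end{pmatrix},\qquad
\nabla^2F=\begin{pmatrix}104+1392\xi&-80-896\xi\\ -80-896\xi&64+576\xi\end{pmatrix}.
$$

At $\xi=0$ the matrix has positive diagonal and determinant $256$. Its product with $(-\frac12+\xi,-\frac34)^T$ is $(8+80\xi,-8-64\xi)^T+O(\xi^2)$, which proves the formula for the step.

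At $\xi=0$ the new point is $(\frac12,\frac14)$, where $F=1/256$. The predicted reduction is $-\frac12(4-6)=1$. The last assertion follows from $\nabla t=(-6,4)^T$ and $\nabla u=(-2,1)^T$. □

When $(v,z)=(1,1)$ we have $t=1$ and $u=0$, so each $R_i$ is linear in $y$. We write it as $A_iy$.

**Lemma 3.2.** *The map $y\mapsto(A_0y,A_1y,A_2y,A_3y)$ is invertible. Each map $y\mapsto4^iy_i-y_0$, $i=1,2,3$, is a linear combination of $A_0,A_2,A_3$ with absolute scalar coefficients. If $y=(a,a,a,a)$ and $y^+=(b,b/4,b/16,b/64)$, then*

$$
A_1y=A_2y=A_3y=0,\qquad A_0y^+=A_2y^+=A_3y^+=0,\qquad A_1y^+=-\tfrac34b .
\tag{3.2}
$$

*Proof.* Identify the map $y\mapsto\sum c_iy_i$ with the polynomial $\sum c_is^i$. Then $A_0,A_1,A_2,A_3$ correspond to

$$
(4s-1)^2(s+2),\qquad s-1,\qquad(4s-1)(s-1),\qquad s(4s-1)(s-1).
$$

Evaluation at $s=1$ and $s=1/4$ gives (3.2). It also shows that a vanishing linear combination can involve only the last two polynomials, which are independent. So the four polynomials form a basis of the polynomials of degree at most three. The first, third and fourth span those that vanish at $s=1/4$, and these include $(4s)^i-1$. □

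The next lemma is the central identity of the paper.

**Lemma 3.3.** *Let $a\in\mathbb R^\nu$ and $d=X(\frac12,T(a))-X(1,a)$. Then, at the point $X(1,a)$,*

$$
\nabla F+\nabla^2F\,d=0\qquad\text{and}\qquad\nabla G+\nabla^2G\,d=0 .
$$

*Proof.* The first two entries of $d$ are $(-\frac12,-\frac34)$. Lemma 3.1 gives the first identity, together with $\nabla t^Td=0$ and $\nabla u^Td=\frac14$.

The $y$-part of $d$ is $y^+-y$, with $y$ and $y^+$ as in Lemma 3.2 and $b=T(a)$. Since $u=0$ at $X(1,a)$, (3.2) gives

$$
R_i+DR_i\,d=A_iy^+=0\quad(i=0,2,3),\qquad
R_1+DR_1\,d=A_1y^++\tfrac34T(a)=0 .
$$

For $G_i=\frac12\|R_i\|^2$ and any direction $h$, it follows that

$$
h^T(\nabla G_i+\nabla^2G_i\,d)=(DR_i\,h)^T(R_i+DR_i\,d)+R_i^TD^2R_i[h,d]=R_i^TD^2R_i[h,d].
$$

For $i=1,2,3$ this is zero, because $R_i=A_iy=0$.

The map $R_0$ depends only on $(t,y)$ and is linear in $y$. At $t=1$ it satisfies

$$
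\partial_tR_0=24y_2-30y_1+6y_0=6A_2y .
$$

After dropping the terms that contain the factor $\nabla t^Td=0$, the chain rule gives

$$
D^2R_0[h,d]=6(\nabla t^Th)\,A_2(y^+-y)+6(h^T\nabla^2t\,d)\,A_2y .
$$

Both terms vanish by (3.2). □

To study nearby points, we write each $x$ with $v>0$ uniquely as

$$
x=S_v\tilde x,\qquad\tilde x=(1,\ 1+\xi,\ a,\ a+e_1,\ a+e_2,\ a+e_3).
\tag{3.3}
$$

Put $e=(e_1,e_2,e_3)$ and $\omega=(\xi,e)$. Then $(v,a,\omega)$ are coordinates on the half-space $v>0$, and $\omega=0$ means $x=X(v,a)$. We denote the Newton iterate of $x$ for $f_T$ by $x^+$, and its coordinates by $(v^+,a^+,\omega^+)$. The predicted reduction of this step is

$$
\pi(x)=-\tfrac12\nabla f_T(x)^T(x^+-x).
$$

**Lemma 3.4.** *Under $As_1$ there are $\varepsilon_0,r_0>0$ with the following property. If $v>0$, $\varepsilon=v^4\le\varepsilon_0$, $a\in K$ and $\|\omega\|\le r_0$, then $\nabla^2f_T(x)\succ0$ and*

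$$
0.4v\le v^+\le0.6v,\qquad f_T(x)-f_T(x^+)\ge0.99\,\pi(x)>0,\qquad f_T(x^+)\le\frac{f_T(x)}{100}.
\tag{3.4}
$$

*Moreover, $a^+$ and $\omega^+$ are smooth functions of $(\varepsilon,a,\omega)$ that extend smoothly to $\varepsilon=0$. For $\omega=0$ we have $x^+=X(v/2,T(a))$.*

*Proof.* Let the subscript $c$ denote the variables $(v,z)$. By (3.1), the Newton step at $x$ is $S_vd$, where $d=(d_c,d_y)$ is the Newton step for $F+\varepsilon G$ at $\tilde x$. After the rows belonging to $y$ are divided by $\varepsilon$, the Newton system reads

$$
\begin{aligned}
(F_{cc}+\varepsilon G_{cc})\,d_c+\varepsilon G_{cy}\,d_y&=-F_c-\varepsilon G_c,\\
G_{yc}\,d_c+G_{yy}\,d_y&=-G_y .
\end{aligned}
\tag{3.5}
$$

At $\omega=0$, the matrix $F_{cc}$ is positive definite by Lemma 3.1. By Lemma 3.2, so is

$$
G_{yy}=A_0^TA_0+\mu A_1^TA_1+A_2^TA_2+A_3^TA_3 .
\tag{3.6}
$$

Since $K$ is compact, both $G_{yy}$ and the Schur complement

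$$
F_{cc}+\varepsilon\big(G_{cc}-G_{cy}G_{yy}^{-1}G_{yc}\big)
$$

are positive definite for all $a\in K$ when $|\varepsilon|$ and $\|\omega\|$ are small. Hence (3.5) has a unique solution, which is smooth in $(\varepsilon,a,\omega)$, also at $\varepsilon=0$. For small $\varepsilon>0$, the Hessian of $F+\varepsilon G$ is positive definite.

By Lemma 3.3, the solution for $\omega=0$ is $d=X(\frac12,T(a))-X(1,a)$, for every small $\varepsilon$. In general, write $d_c=(\alpha,\beta)$ and let $\hat y$ be the $y$-part of $\tilde x+d$. Then

$$
v^+=(1+\alpha)v,\qquad\xi^+=\frac{1+\xi+\beta}{(1+\alpha)^2}-1,\qquad a^+=\hat y_0,\qquad e_i^+=\frac{\hat y_i}{(1+\alpha)^{2i}}-\hat y_0 .
\tag{3.7}
$$

These expressions are smooth because $\alpha$ is close to $-\frac12$.

Finally, $v^{-8}f_T(x)$, $v^{-8}f_T(x^+)$ and $v^{-8}\pi(x)$ are continuous functions of $(\varepsilon,a,\omega)$. By Lemma 3.1 they equal $1$, $1/256$ and $1$ at $\varepsilon=0$, $\omega=0$. Since $255/256>0.99$, (3.4) holds for small $\varepsilon_0$ and $r_0$. □

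**Lemma 3.5.** *There is an absolute constant $c_1>0$ with the following property. Assume $As_1$ and $\mu\max_K\|DT\|\le c_1$. Then there are a norm $\|\cdot\|_*$ and constants $\varepsilon_1,r_1,c_2>0$ such that, for $a\in K$, $0<\varepsilon\le\varepsilon_1$ and $\|\omega\|_*\le r_1$, Lemma 3.4 applies and*

$$
\|\omega^+\|_*\le\tfrac12\|\omega\|_*,\qquad\|a^+-T(a)\|\le c_2\|\omega\|_* .
$$

*Proof.* We compute $\partial\omega^+/\partial\omega$ at $\varepsilon=0$, $\omega=0$. For $\varepsilon=0$, the first row of (3.5) is the Newton equation for $F$. So $\xi^+$ depends only on $\xi$, and Lemma 3.1 and (3.7) give

$$
\xi^+=\frac{1/4+\xi}{(1/2+\xi)^2}-1+O(\xi^2)=O(\xi^2).
$$

Now let $\varepsilon=0$ and $\xi=0$. Then $d_c=(-\frac12,-\frac34)$, and $G$ is a quadratic form in $y$, so that $G_y+G_{yy}d_y=G_{yy}\hat y$. Regard $G$ as a function of $(t,u,y)$. By Lemma 3.1,

$$
G_{yc}d_c=\tfrac14\nabla_y\partial_uG=\tfrac{3\mu}4\nabla_y\big[(A_1y)^TT(y_0)\big].
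$$

Let $Ey=y_0$, and note that $A_1y=e_1$ at $\tilde x$. The second row of (3.5) becomes

$$
G_{yy}\hat y=-\tfrac{3\mu}4\big(A_1^TT(a)+E^TDT(a)^Te_1\big).
$$

By the proof of Lemma 3.2, $E=\sum_{i=0}^3\gamma_iA_i$ with absolute constants $\gamma_i$. Insert (3.6) and compare the coefficients of the $A_i^T$, which is allowed by the invertibility in Lemma 3.2. This yields

$$
A_i\hat y=-\tfrac{3\mu}4\gamma_i\,DT(a)^Te_1,\qquad i=0,2,3 .
$$

By (3.7) and Lemma 3.2, each $e_i^+=4^i\hat y_i-\hat y_0$ is a fixed linear combination of these three vectors. Hence $\|e^+\|\le\frac18\|e\|$ if $c_1$ is a sufficiently small absolute constant.

We have shown that, at $\varepsilon=0$ and $\omega=0$,

$$
\frac{\partial\omega^+}{\partial\omega}=\begin{pmatrix}0&0\\ J_1(a)&J_2(a)\end{pmatrix},\qquad\|J_2(a)\|\le\tfrac18 .
$$

Choose $J>\max_K\|J_1\|$ and put $\|\omega\|_*=8J|\xi|+\|e\|$. In this norm the matrix has norm at most $\frac18$. By continuity and compactness, $\partial\omega^+/\partial\omega$ has norm at most $\frac12$ for $a\in K$ and small $\varepsilon$ and $\omega$. For $\omega=0$ and every small $\varepsilon$ we have $\omega^+=0$ and $a^+=T(a)$. The mean value inequality in $\omega$ now gives both estimates. □

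The next lemma supplies the map that we use for undecidability.

**Lemma 3.6.** *There are a polynomial map $T$ with rational coefficients, a compact set $K$ and a computable sequence of rational points $a^{(N)}$, $N\in\mathbb N$, with the following properties. The orbit of each $a^{(N)}$ stays in $K$, and the set of $N$ for which this orbit converges is not recursive.*

*Proof.* The notation of this proof is local. Norms are maximum norms, and $\mathbb C$ is identified with $\mathbb R^2$. Scalar functions and products of vectors act entrywise.

*Step 1: the machine.* There is a fixed counter machine for which the set of inputs $N$ that lead to halting is not recursive [20]. Write a configuration as $c\in\mathbb N^m$. The first entry is the number of the current instruction, with $0$ meaning halt, and the other entries are the counters.

One move has the form $c\mapsto c+H(c)$, with $H(c)=0$ after halting. For a suitable integer $M\ge1$ we have $\|H\|\le M$, and $H(c)$ depends only on $\min\{c,M\}$. Let $c_0,c_1,\dots$ be the configurations on input $N$.

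By the Tietze theorem there is a continuous function $\hat H$ on $[-1,M]^m$ such that $\hat H(\min\{p,M\})=H(c)$ whenever $c$ is a configuration and $\|p-c\|\le\frac14$. Let $\psi$ be a continuous function of period one with $\psi(s)=-s$ for $|s|\le\frac14$. Put

$$
\Phi(p)=p+\psi(p)+\hat H(\min\{p,M\}).
$$

Then $\Phi(p)=c_{j+1}$ whenever $\|p-c_j\|\le\frac14$.

Fix $\sigma=1/200$ and $\Gamma>0$ with $(M+1)e^{-\Gamma}\le\sigma$. Put $\gamma_\pm(\tau)=\Gamma\max\{0,\pm\sin\tau\}$. Let $\kappa(p)\in[\frac34,\frac52]$ be a continuous function of the first entry $p^{(1)}$, equal to $\frac52$ for $p^{(1)}\le\frac14$ and to $\frac34$ for $p^{(1)}\ge\frac12$.

*Step 2: the polynomial map.* On the set

$$
\Omega=[-1,\infty)^m\times[-M-1,M+1]^m\times\mathbb R
$$

define

$$
\mathcal O(p,b,\tau)=\big(e^{-2\pi p},\ e^{2\pi ip},\ e^{i\tau},\ b\big).
$$

Its values lie in the compact set

$$
\mathcal K=[0,e^{2\pi}]^m\times(S^1)^{m+1}\times[-M-1,M+1]^m .
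$$

Each of $\min\{p,M\}$, $\psi(p)$, $\gamma_\pm(\tau)$ and $b$ is a continuous function on $\mathcal K$ composed with $\mathcal O$. The same is then true of $\Phi(p)-p$ and $\kappa(p)$. By the Weierstrass theorem and uniform continuity, there are real polynomial maps $U,V,W$ with rational coefficients and a number $r\in(0,\frac12)$ such that

$$
\begin{aligned}
\|U(o)/(2\pi)-\gamma_-(\tau)b\|&\le\sigma,\\
\|V(o)-\gamma_+(\tau)(\Phi(p)-p-b)+\gamma_-(\tau)b\|&\le\sigma,\\
|W(o)-\kappa(p)|&\le\sigma
\end{aligned}
\tag{3.8}
$$

whenever

$$
(p,b,\tau)\in\Omega\qquad\text{and}\qquad\|o-\mathcal O(p,b,\tau)\|\le r .
\tag{3.9}
$$

The map $T$ acts on $(o,h,s)$, where $o=(o^1,o^2,o^3,b)\in\mathbb R^m\times\mathbb C^m\times\mathbb C\times\mathbb R^m$ and $h,s\in\mathbb R$. It is given by

$$
\begin{aligned}
o^1&\mapsto o^1(1-hU(o)),&\quad o^2&\mapsto o^2(1+ihU(o)),&\quad o^3&\mapsto o^3(1+ih),\\
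b&\mapsto b+hV(o),& h&\mapsto h(1-sW(o)),& s&\mapsto s-s^2 .
\end{aligned}
$$

The point $a^{(N)}$ has $s_0=\frac14$, $b_0=0$, $o_0^2=(1,\dots,1)$ and $o_0^3=1$. Its entry $h_0>0$ is a small rational number independent of $N$. Its entry $o_0^1$ is a rational approximation of $e^{-2\pi c_0}$ with relative error at most $h_0$, which is computable from $N$.

Along the orbit, define auxiliary sequences by $p_0=c_0$, $\tau_0=0$ and

$$
p_{k+1}=p_k+h_kU(o_k)/(2\pi),\qquad\tau_{k+1}=\tau_k+h_k,\qquad q_k=p_k+b_k .
$$

*Step 3: (3.9) holds at every index.* It holds at index zero if $h_0$ is small. We assume that it holds up to some index. The following estimates are then valid up to the next index, with constants independent of that index, of $N$ and of $h_0$.

From $1/s_{k+1}=1/s_k+1/(1-s_k)$ we get $k+4\le1/s_k\le2k+4$. Since $s_k=s_0\prod_{l<k}(1-s_l)$, it follows that

$$
\sum_{l<k}s_l=\log(k+1)+O(1).
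\tag{3.10}
$$

By (3.8), $\frac23\le W(o_k)\le3$. So $h_k$ is positive and decreasing, $h_k\le Ch_0(k+1)^{-2/3}$, and $\sum h_k^2\le Ch_0^2$. Also by (3.8),

$$
\begin{aligned}
\|q_{k+1}-q_k-h_k\gamma_+(\tau_k)(\Phi(p_k)-q_k)\|&\le2\sigma h_k,\\
\|p_{k+1}-p_k-h_k\gamma_-(\tau_k)(q_k-p_k)\|&\le\sigma h_k .
\end{aligned}
$$

Call the set of indices with $l\pi\le\tau_k<(l+1)\pi$ a half-period. On a half-period one of $\gamma_\pm$ vanishes, and we denote the other by $\gamma$. For small $h_0$ we have $h_k\Gamma\le1$, and $\sum h_k\le4$ over each half-period. Over a completed half-period, $\sum h_k\gamma(\tau_k)=2\Gamma+O(h_0)\ge\Gamma$, so that $\prod(1-h_k\gamma(\tau_k))\le e^{-\Gamma}$.

Suppose that $p_k$ and $q_k$ are within $\frac18$ of $c_j$ at the start of half-period $2j$. This is true for $j=0$.

- During half-period $2j$, the point $p_k$ moves by at most $4\sigma$, so $\Phi(p_k)=c_{j+1}$. Up to an error $8\sigma$, the difference $q_k-c_{j+1}$ is its starting value multiplied by the product of the factors $1-h_l\gamma(\tau_l)$ so far. At the end, $\|q_k-c_{j+1}\|\le9\sigma$.
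- During half-period $2j+1$, the point $q_k$ stays within $17\sigma$ of $c_{j+1}$. Up to an error $21\sigma$, the difference $p_k-c_{j+1}$ is its starting value multiplied by the corresponding product. At the end, $\|p_k-c_{j+1}\|\le22\sigma<\frac18$.

The supposition therefore passes from $j$ to $j+1$. During both half-periods, $p_k$ and $q_k$ stay within $\frac18+25\sigma=\frac14$ of the segment $[c_j,c_{j+1}]$. In particular $(p_k,b_k,\tau_k)\in\Omega$.

Finally, $U(o_k)$ is bounded, and $1+\zeta=\exp(\zeta+O(|\zeta|^2))$ for small $\zeta\in\mathbb C$. Since $\sum h_k^2\le Ch_0^2$, the entries of $o_k^1,o_k^2,o_k^3$ differ from those of $e^{-2\pi p_k},e^{2\pi ip_k},e^{i\tau_k}$ by factors $\exp(O(h_0))$. For small $h_0$ this gives (3.9) at the next index and closes the induction. All the orbits thus stay in one compact set $K$.

*Step 4: the orbit converges if and only if the machine halts.* Suppose that the machine does not halt. Then $p_k^{(1)}\ge\frac34$ and $W(o_k)\le1$ for all $k$. Hence $h_k\ge4h_0s_k$, so $\tau_k\to\infty$, while $h_k\to0$. Both $1$ and $-1$ are then limit points of $e^{i\tau_k}$. As $r<\frac12$, the sequence $o_k^3$ does not converge.

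Suppose that the machine halts. If $\sum h_k$ were infinite, every half-period would be completed. We would then have $p_k^{(1)}\le\frac14$ and $W(o_k)\ge2$ for large $k$. By (3.10) this gives $h_k=O(k^{-2})$, a contradiction. So $\sum h_k<\infty$, and $o_k$ converges because $\|o_{k+1}-o_k\|=O(h_k)$. Since $h_k$ and $s_k$ tend to zero, the orbit converges. □

We now return to Algorithm 2.1.

**Definition 3.1.** A Newton sequence $\{x_k\}$ for $f_T$ is *regular* if, for every $k$,

$$
\nabla^2f_T(x_k)\succ0,\qquad f_T(x_k)-f_T(x_{k+1})\ge0.99\,\pi(x_k)>0,\qquad\|x_{k+1}-x_k\|\le\Delta_0-3\delta .
$$

**Lemma 3.7.** *Assume $As_1$–$As_3$. Let $\{x_k\}$ be a regular Newton sequence, $0\le\lambda\le\delta$ and $|w_0|\le\delta$. Then Algorithm 2.1, applied to (2.6) from $(x_0,w_0)$, generates $(x_k,w_k)$ with $w_{k+1}=\lambda/\rho_k$. Every $B_k$ is positive definite. Every trial step is the Newton step, satisfies $Ared_k\ge0.99\,Pred_k>0$ and is accepted.*

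*Proof.* Suppose that the algorithm has reached $(x_k,w_k)$ with $|w_k|\le\delta$ and $\Delta_k\ge\Delta_0$. The matrix $B_k=\operatorname{diag}(\nabla^2f_T(x_k),\rho_k)$ is positive definite. The Newton step is

$$
(x_{k+1}-x_k,\ \lambda/\rho_k-w_k),
$$

and its length is at most $\Delta_0-\delta$. By (2.2) it is the trial step.

The merit function is quadratic in $w$. With $m_k=\frac{\rho_k}2(w_k-\lambda/\rho_k)^2\ge0$, we get

$$
Pred_k=\pi(x_k)+m_k,\qquad Ared_k=f_T(x_k)-f_T(x_{k+1})+m_k\ge0.99\,Pred_k .
\tag{3.11}
$$

Since $C_k\ge\phi_k$, we have $\hat r_k\ge0.99\ge\theta_1$. So the step is accepted, $\Delta_{k+1}\ge\Delta_k$ and $|w_{k+1}|\le\delta$. □

### 3.3. Runs on which $\rho_k$ is unbounded

**Lemma 3.8.** *In the setting of Lemma 3.7, let $\lambda>0$. Then $\rho_k\to\infty$ and $w_k\to0$.*

*Proof.* Since $f_T\ge0$, regularity implies $\pi(x_k)\to0$. Suppose that $\rho_k=\bar\rho$ for all large $k$. Then eventually $w_k=\lambda/\bar\rho$, and $Pred_k=\pi(x_k)\to0$ by (3.11). The right-hand side of (2.4), however, is at least

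$$
(\lambda/\bar\rho)\min\{\lambda/\bar\rho,\Delta_0\}>0 .
$$

So $\rho_k$ is doubled again, a contradiction. Hence $\rho_k\to\infty$ and $w_{k+1}=\lambda/\rho_k\to0$. □

### 3.4. Runs on which $\rho_k$ is bounded

**Lemma 3.9.** *In the setting of Lemma 3.7, let $\lambda=0$. Then $w_k=0$ and $\rho_k=\rho_1$ for all $k\ge1$. Moreover, $C_{k+1}$ equals the weighted average in (2.3) for all $k\ge0$.*

*Proof.* Lemma 3.7 gives $w_k=0$ for $k\ge1$. The right-hand side of (2.4) is then zero, so $\rho_k$ does not change. For every $k\ge0$ we have $\phi_{k+1}=f_T(x_{k+1})\le\phi_k\le C_k$. A weighted average of $C_k$ and $\phi_{k+1}$ is therefore at least $\phi_{k+1}$. □

### 3.5. Main theorems

We write $a_k$ for the block $y_0$ of the iterate $x_k$.

**Theorem 3.1.** *Under $As_1$–$As_3$ there is $\bar v>0$ with the following property. Let the orbit of $a_0$ under $T$ stay in $K$, and let $0<v_0\le\bar v$, $0\le\lambda\le\delta$ and $|w_0|\le\delta$. Then Algorithm 2.1, applied to (2.6) from $(X(v_0,a_0),w_0)$, generates*

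$$
x_k=X\big(2^{-k}v_0,\ T^k(a_0)\big),\qquad k=0,1,2,\dots
\tag{3.12}
$$

*In particular $a_k=T^k(a_0)$. Moreover:*

*(a) Every $B_k$ is positive definite. Every trial step is the full Newton step, satisfies $Ared_k\ge0.99\,Pred_k$ and is accepted.*

*(b) The iterates are bounded, $f_T(x_{k+1})\le f_T(x_k)/100$, and $w_k\to0$.*

*(c) The limit points of the iterates are the points $(X(0,a),0)$, where $a$ is a limit point of $\{a_k\}$. All of them are global minimizers of (2.6).*

*(d) The sequence $\rho_k$ is bounded if $\lambda=0$, and tends to infinity if $\lambda>0$.*

*Proof.* Choose $\bar v$ so that $\bar v^4\le\varepsilon_0$ and $\|X(v,a)-X(0,a)\|\le\delta/2$ for $0<v\le\bar v$ and $a\in K$. By Lemma 3.4 and induction, (3.12) is a Newton sequence for $f_T$ with positive definite Hessians, and it satisfies (3.4).

Its steps have length at most $\operatorname{diam}K+\delta=\Delta_0-3\delta$, so it is regular. Lemmas 3.7–3.9 show that the algorithm generates it and that (a), (b) and (d) hold. Statement (c) follows from $x_k-X(0,a_k)\to0$ and $w_k\to0$. □

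The starting points in Theorem 3.1 lie on a lower-dimensional set. The next theorem shows that this set can attract nearby runs.

**Theorem 3.2.** *Assume $As_1$–$As_3$, $T(K)\subset\operatorname{int}K$ and $\mu\max_K\|DT\|\le c_1$. Then there are a nonempty open set $\mathcal U\subset\mathbb R^{4\nu+3}$ and a constant $c_3$ with the following property. For $0\le\lambda\le\delta$, every run of Algorithm 2.1 on (2.6) that starts in $\mathcal U$ has properties (a)–(d) of Theorem 3.1, and*

$$
a_k\in K,\qquad\|a_{k+1}-T(a_k)\|\le c_3\,2^{-k},\qquad\|x_k-X(0,a_k)\|\le c_3\,(0.6)^k .
\tag{3.13}
$$

*Proof.* In the coordinates (3.3), let

$$
\mathcal U_0=\{x:\ 0<v<\bar v,\ a\in\operatorname{int}K,\ \|\omega\|_*<r\}.
$$

Choose $r\le r_1$ so that $c_2r$ is less than the distance from $T(K)$ to the complement of $\operatorname{int}K$. Then choose $\bar v$ so that $\bar v^4\le\varepsilon_1$ and $\|x-X(0,a)\|\le\delta/2$ on $\mathcal U_0$.

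By Lemmas 3.4 and 3.5, the Newton map sends the open set $\mathcal U_0$ into itself. Along each Newton sequence in $\mathcal U_0$ we have

$$
v_k\le(0.6)^k\bar v,\qquad\|\omega_k\|_*\le2^{-k}r .
$$

Together with Lemma 3.5, this gives (3.13). These sequences are regular, as in the proof of Theorem 3.1. Lemmas 3.7–3.9 now give (a)–(d) on $\mathcal U=\mathcal U_0\times(-\delta,\delta)$. □

**Theorem 3.3.** *Fix parameters of Algorithm 2.1 that satisfy $As_2$. There are one problem (2.6), with $\lambda=0$ and rational coefficients, and a computable sequence of rational starting points indexed by $N\in\mathbb N$, such that:*

*(i) every run from these points has properties (a)–(c) of Theorem 3.1, and $\rho_k=1$ for all $k$;*

*(ii) the set of $N$ for which the iterates converge is not recursive.*

*Proof.* Take $T$, $K$ and $a^{(N)}$ from Lemma 3.6. Rescale them by an integer, as in Section 3.1, so that $As_3$ holds. Let $\mu=1$ and fix a rational $v_0\in(0,\bar v]$. The starting points $(X(v_0,a^{(N)}),0)$ are rational and computable from $N$.

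Theorem 3.1 applies to each of them. Since $w_k=0$ for all $k$, the test (2.4) always holds, and (i) follows. By (3.12), the iterates converge if and only if the orbit of $a^{(N)}$ converges. Lemma 3.6 now gives (ii). □

**Remark 3.1.** The sequences $\{x_k\}$ in Theorems 3.1–3.3 are pure Newton sequences for the unconstrained polynomial $f_T$. They are generated by every trust-region method with exact Hessians that satisfies (2.2) and $As_3$, and that accepts a step with ratio at least $0.99$ without reducing the radius. They also satisfy

$$
f_T(x_{k+1})\le f_T(x_k)+0.495\,\nabla f_T(x_k)^T(x_{k+1}-x_k).
$$

So they are generated by Newton's method with backtracking from the unit step, for every Armijo constant up to $0.495$. The theorems do not cover methods such as cubic regularization, which require the decrease to dominate a power of the step length.

## 4. Examples

The following examples are exact and do not rely on floating-point experiments. We assume $As_2$ throughout. In the first three we also assume $As_3$, which can be arranged by rescaling.

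### 4.1. Problems obtained from the main theorems

- **Example 1. Chaotic iterates that fill a cube**

Let $K=[-1,1]^\nu$ and let $T$ act on each entry by $s\mapsto2s^2-1$. If $a_0=(\cos\vartheta_i)_i$, Theorem 3.1 gives

$$
a_k=\big(\cos(2^k\vartheta_i)\big)_i .
$$

Doubling on the torus is ergodic, so almost all of its orbits are dense. Hence, for almost every $a_0\in K$, the limit points of the run fill a $\nu$-dimensional cube of global minimizers. The objective has degree $16$.

- **Example 2. A torus of limit points from an open set of starting points**

Identify $\mathbb R^{2m}$ with $\mathbb C^m$. Let $\zeta_1,\dots,\zeta_m$ be multiplicatively independent complex numbers of modulus one, and put

$$
T(a)^{(i)}=\tfrac12\zeta_i\,a^{(i)}\big(3-|a^{(i)}|^2\big),\qquad K=\big\{a:\ \tfrac34\le|a^{(i)}|\le\tfrac54\ \text{ for all }i\big\}.
$$

The function $s\mapsto s(3-s^2)/2$ is a contraction of $[\frac34,\frac54]$ into its interior, with fixed point $1$. So Theorem 3.2 applies for small $\mu$, and (3.13) implies $|a_k^{(i)}|\to1$.

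Again by (3.13), the set of limit points of $\{a_k\}$ is a nonempty closed subset of the unit torus that $T$ maps into itself. On this torus $T$ is a rotation whose forward orbits are dense, by Kronecker's theorem. Thus the limit points of every run that starts in the open set $\mathcal U$ form a whole $m$-dimensional torus.

- **Example 3. Logarithmically slow convergence**

Let $T(s,b)=(s-s^2,\ b-sb^2)$, $K=[0,\frac14]^2$ and $a_0=(\frac14,\frac14)$. Then

$$
\frac1{b_{k+1}}=\frac1{b_k}+\frac{s_k}{1-s_kb_k},
$$

and (3.10) gives $b_k\sim1/\log k$. In the run of Theorem 3.1, the value of $f_T$ falls by a factor of at least $100$ at each step. The iterates converge, but their distance to the limit is of order $1/\log k$.

### 4.2. A problem in two variables

Failure of convergence from an open set, without the full strength of Theorem 3.1, already occurs in the plane. Consider the unconstrained minimization of

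$$
f(v,z)=v^4g(z),\qquad g(z)=\frac{9(16-s)^2+s^2(99-59s+9s^2)}{2304},\qquad s=z^2-1 .
$$

The polynomial $g$ is even and positive, and

$$
g(1)=1,\qquad g'(1)=-\tfrac14,\qquad g''(1)=\tfrac18,\qquad g'''(1)=-\tfrac5{48}.
$$

Put $\mathcal D=3gg''-4(g')^2$, so that $\mathcal D(\pm1)=\frac18$. The Hessian of $f$ is positive definite where $v\ne0$ and $\mathcal D>0$. The Newton map is

$$
v^+=v\Big(1+\frac{(g')^2-gg''}{\mathcal D}\Big),\qquad z^+=z+\frac{gg'}{\mathcal D}.
$$

At $z=\pm1$ we obtain $v^+=v/2$, $z^+=\mp1$ and $dz^+/dz=0$. The ratio $Ared/Pred$ depends only on $z$, and at these two points it equals $(15/16)/(3/4)=5/4$.

Let $\Delta_0>2$. For all small $v_0>0$ and all $z_0$ near $1$, every Newton step is therefore accepted. The iterates have exactly two limit points, the global minimizers $(0,1)$ and $(0,-1)$.

## 5. Conclusions

With exact Hessians and an acceptance threshold of at most $0.99$, the nonmonotone trust-region penalty algorithm reproduces any bounded orbit of any polynomial map, up to scale, on a suitable polynomial problem. It does so while taking only accepted Newton steps on strictly convex models and approaching the optimal value at a linear rate. For maps with a trapping region, the behavior persists asymptotically on an open set of starting points. On one fixed problem, convergence of the iterates is undecidable.

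Our problems are degenerate: their minimizers are not isolated, and the Hessians become singular in the limit. With a positive tolerance the algorithm stops at a nearly optimal point, but that point need not settle as the tolerance is reduced. A theorem that guarantees a single limit therefore needs an additional hypothesis on the problem or an additional restriction on the step.

The following questions remain open:

- Does Theorem 3.1 have an analogue when all variables have finite bounds, so that the interior scaling of [1] is active?
- Can secant updates of the Hessian reproduce arbitrary polynomial dynamics?
- What are the smallest dimension and degree for which Theorem 3.3 holds?
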